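\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OT}{\mathcal{W}}
\newcommand{\ECC}{\mathrm{ECC}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\Cech}{\check{C}}

\title[Euler Characteristic Curves and Profiles at all depths]{Euler Characteristic Curves and Profiles at all depths: stability independent of the size of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
D{\l}otko and Gurnari bounded the $L_1$ distance between two Euler Characteristic Curves by Wasserstein distances between persistence diagrams. When expressed through a perturbation of the data, this bound and its later refinements grow with the number of cells. We extend their inequality to all weighted sums of the curves of the $k$-fold covers, the case $k=1$ being their theorem. For nerves of convex sets in $\R^d$ and weights with $d$ derivatives, the new bound does not depend on the number of cells. In particular, the multicover Euler Characteristic Profile of a point cloud, tested against such weights, is Lipschitz in the $1$-Wasserstein distance between point clouds, with constant $e-1$. We show that $d$ derivatives are necessary, and we find the optimal order of the Lipschitz constant and of the modulus of continuity for every lower smoothness.
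\end{abstract}

\maketitle

\section{Introduction}

Euler Characteristic Curves (ECCs) and their multiparameter versions, Euler Characteristic Profiles (ECPs), can be computed on data sets that are too large for persistent homology. Their use is supported by the stability theorem of D{\l}otko and Gurnari \cite[Proposition 3.2]{DG}: for finite filtered complexes $X$ and $Y$,
\begin{equation}\label{eq:DG}
\|\ECC(X)-\ECC(Y)\|_1\le 2\sum_{q} W_1(\Dgm_q(X),\Dgm_q(Y)).
\end{equation}
This guarantee weakens as the data grow. If the filtration values on a complex $K$ move by $\epsilon$, the right-hand side can be of order $|K|\epsilon$. The bound for $n$-parameter profiles on $[0,T]^n$ is likewise $|K|\,nT^{n-1}\epsilon$ \cite[Proposition 3.4]{DG}.\footnote{The preprint has the exponents of $\epsilon$ and $T$ interchanged. A single moving vertex shows that the bound must be linear in $\epsilon$.}

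In this paper we treat the ECC as the first member of a sequence of curves indexed by a \emph{depth} $k$. For a union of balls, the $k$-th curve describes the region covered at least $k$ times. We show that \eqref{eq:DG} is one case of an inequality for the whole sequence, which detects cancellation between neighbouring depths. Our contributions are:
\begin{itemize}
\item An extension of \eqref{eq:DG} to every weighted sum over the depths, for arbitrary filtered simplicial complexes (Theorem \ref{thm:main}). For $d$-Leray filtrations and $C^d$ weights its right-hand side is $O(\epsilon)$, whatever the size of the complex (Proposition \ref{prop:cell});
\item A stability theorem for $d$-Leray profiles with any number of parameters, including multicritical ones, in which $e-1$ takes the place of $|K|$ (Theorem \ref{thm:profile} and Proposition \ref{prop:multi});
\item Lipschitz stability for \v{C}ech filtrations in $\R^d$ with respect to the $1$-Wasserstein distance between the \emph{point clouds}, which may have different sizes and contain outliers (Theorem \ref{thm:cech}). A subsample of size $M$ gives error $O(M^{-1/2})$ in every dimension (Proposition \ref{prop:sample});
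\item Matching lower bounds (Theorem \ref{thm:sharp}). For $C^s$ weights, $0\le s\le d$, the best Lipschitz constant on $N$ points has order $N^{d-s}$. The best modulus of continuity valid for all $N$ has order $\epsilon^{s-d+1}$ if $s>d-1$, and there is none if $s\le d-1$.
\end{itemize}
The constant in \eqref{eq:DG} is optimal, and at the single depth $k=1$ our inequality coincides with it. The gain comes from averaging over depth. The lower bounds show that some smoothing is unavoidable, since $s=0$ is the plain $L_1$ distance between profiles.

The closest refinement of \eqref{eq:DG} is by Hacquard and Lebovici \cite{HL}. They bound profiles and their integral transforms by the signed Wasserstein distance of Oudot and Scoccola \cite{OS}. That distance is bounded in \cite{LSCBO} by a sum over all cells, as the Wasserstein distance between diagrams is in the work of Skraba and Turner \cite{ST}. Kawamura, Majhi and Mitra \cite{KMM} use the route through diagrams for overlaps of unions of balls. Bounds for random data with bounded densities or Sobolev regularity appear in \cite{KRP} and \cite{Perez}. The filtration by depth is due to Sheehy \cite{Sheehy}; see also \cite{EO}. Blumberg and Lesnick \cite{BL} proved that it is stable in the interleaving distance. This does not give uniform control of its Betti curves, even after averaging (Remark \ref{rmk:betti}).

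Our algebraic tool comes from Kalai \cite{Kalai}, who used homology groups defined by several boundary operators to study face numbers of nerves of convex sets. Related invariants are known as exterior generic annihilator numbers \cite{MS,KK}. To our knowledge, the persistence diagrams of these groups and their use for stability are new.

\section{Euler characteristic curves (and profiles) at all depths}

This section introduces the weighted curves and the diagrams that control them. A \emph{complex on} $V=\{1,\dots,N\}$ is a simplicial complex $K$ whose vertices belong to $V$. We write $K^q$ for its set of $q$-simplices. A filtered complex $X=(K,f)$ has sublevel complexes $K_t=\{f\le t\}$. The distance $W_1$ between diagrams uses the $\ell^\infty$ norm in the plane and allows matches to the diagonal.

\begin{definition}
The part of $K$ of \emph{depth} $k\ge1$ is the subcomplex of its barycentric subdivision spanned by the barycenters of simplices with at least $k$ vertices. Its Euler characteristic is $\chi_k(K)$. A \emph{weight} is a finitely supported function $\phi:\{1,2,\dots\}\to\R$. We put
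\[
\chi_\phi(K)=\sum_k\phi(k)\chi_k(K),\qquad \ECC_\phi(X,t)=\chi_\phi(K_t).
\]
\end{definition}

Thus $\chi_1=\chi$, and $\chi_k=0$ for $k>N$. Let $\Delta\phi(k)=\phi(k+1)-\phi(k)$. The next formula shows that $\ECC_\phi$ is computed from a list of simplices, as in \cite{DG}, without building the subdivision.

\begin{proposition}\label{prop:count}
For every complex $K$ we have $\chi_\phi(K)=\sum_{q}|K^q|\,\Delta^q\phi(1)$.
\end{proposition}

\begin{proof}
Group the simplices of the subdivision, which are flags in $K$, by their largest element. This shows that $\chi_\phi(K)=\sum_q c_q|K^q|$ with $c_q$ independent of $K$. It is therefore enough to check the formula on the full simplex with $j$ vertices, for each $j$. Its part of depth $k$ is a cone for $k\le j$ and is empty otherwise. The left-hand side is thus
\[
\sum_{k=1}^j\phi(k)=\sum_{k=0}^{j-1}(1+\Delta)^k\phi(1)=\sum_{q}\binom{j}{q+1}\Delta^q\phi(1).\qedhere
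\]
\end{proof}

Choose distinct nonzero elements $u_v$, $v\in V$, of the coefficient field $\F$. We may enlarge $\F$ to do so, as this does not change ordinary diagrams. On the chain spaces $C_q(K)$ define, for $i\ge1$,
\[
\partial_i[v_0,\dots,v_q]=\sum_{a=0}^q(-1)^a u_{v_a}^{\,i-1}[v_0,\dots,\hat v_a,\dots,v_q]\qquad(q\ge1),
\]
and let $\partial_i=0$ on $C_0(K)$. For $q\ge1$, view $C_q(K)$ inside $\bigwedge^{q+1}\F^V$. Then $\partial_i$ is contraction with the covector $\theta_i=(u_v^{\,i-1})_v$. Hence these operators anticommute and square to zero. The first one is the usual boundary.

\begin{definition}
Let $Z_q^k(K)=C_q(K)\cap\ker\partial_1\cap\dots\cap\ker\partial_k$, so that $Z_q^0=C_q$. For $k\ge1$ set
\[
H_q^k(K)=Z_q^k(K)\big/\partial_kZ_{q+1}^{k-1}(K),\qquad \beta_q^k(K)=\dim H_q^k(K).
\]
Inclusions of complexes induce maps of these groups. For a filtered complex $X$, we denote by $\Dgm_q^k(X)$ the persistence diagram of $t\mapsto H_q^k(K_t)$.
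\end{definition}

We have $\Dgm_q^1=\Dgm_q$. For $k>1$, the groups $H_q^k$ differ in general from the homology of the part of depth $k$. If the $u_v$ are independent indeterminates, the diagrams do not depend on the numbering of the vertices.

A new simplex may create classes for many values of $k$, but it destroys a class for only one.

\begin{proposition}\label{prop:add}
Let $K'$ be a complex obtained from $K$ by adding one $q$-simplex $\sigma$. There is a \emph{level} $\lambda$, equal to $\infty$ if $q=0$ and lying in $\{0,\dots,N-q-1\}$ otherwise, such that $Z_q^k(K)$ has codimension $1$ in $Z_q^k(K')$ for $k\le\lambda$ and codimension $0$ for $k>\lambda$. The map $H_p^k(K)\to H_p^k(K')$ is
\begin{enumerate}
\item injective with one-dimensional cokernel, if $p=q$ and $k\le\lambda$;
\item surjective with one-dimensional kernel, if $p=q-1$ and $k=\lambda+1$;
\item an isomorphism in all other cases.
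\end{enumerate}
\end{proposition}

\begin{proof}
The space $Z_q^k(K)$ is the kernel of the functional ``coefficient of $\sigma$'' on $Z_q^k(K')$. The latter spaces decrease with $k$, so the functional is nonzero exactly on an initial range $0\le k\le\lambda$. If $q=0$, then $\lambda=\infty$. If $q\ge1$, then $Z_q^k(K')\subseteq\bigwedge^{q+1}(\ker\theta_1\cap\dots\cap\ker\theta_k)$. The covectors $\theta_1,\dots,\theta_N$ are independent, so this space is zero for $k=N-q$.

In degree $q$ the boundaries do not change, which gives (1). In degree $q-1$ the cycles do not change, and the boundaries have dimension $\dim Z_q^{k-1}-\dim Z_q^k$. This number increases by one for $k=\lambda+1$ and is otherwise unchanged. No other degree is affected.
\end{proof}

\begin{definition}
Let $d\ge1$. A complex is \emph{$d$-Leray} if all its induced subcomplexes have zero homology in degrees $q\ge d$. A filtration is $d$-Leray if each of its complexes is.
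\end{definition}

The nerve of a finite family of convex sets in $\R^d$ is $d$-Leray \cite{Wegner}, although its dimension may be arbitrarily large. For such complexes only the first $d$ degrees matter.

\begin{proposition}\label{prop:vanish}
If $K$ is $d$-Leray, then $H_q^k(K)=0$ for all $q\ge d$ and all $k\ge1$.
\end{proposition}

Vanishing of this kind, for generic operators, goes back to \cite{Kalai}. Our operators are not generic, so we give a proof in Appendix \ref{apdx:vanish}.

\section{Stability of Euler Characteristic Curves and Profiles}

We first bound the distance between weighted curves by distances between diagrams, and then bound those by the perturbation itself. For profiles we prove an estimate at each value of the parameter.

\subsection{Euler Characteristic Curves}

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be finite filtered simplicial complexes and let $\phi$ be a weight. With the convention $0\cdot\infty=0$,
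\begin{equation}\label{eq:main}
\|\ECC_\phi(X)-\ECC_\phi(Y)\|_1\le 2\sum_{q\ge0}\sum_{k\ge1}|\Delta^{q+1}\phi(k)|\;W_1\big(\Dgm_q^k(X),\Dgm_q^k(Y)\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $A_q(K)=-\sum_k\beta_q^k(K)\Delta^{q+1}\phi(k)$. Add to $K$ a $q$-simplex of level $\lambda$. If $q=0$, then $A_0$ increases by $\phi(1)$. If $q\ge1$, then Proposition \ref{prop:add} and a telescoping sum show that
\begin{equation}\label{eq:increments}
A_q\text{ increases by }\Delta^q\phi(1)-\Delta^q\phi(\lambda+1),\qquad A_{q-1}\text{ increases by }\Delta^q\phi(\lambda+1).
\end{equation}
No other $A_p$ changes. In both cases $\sum_pA_p$ increases by $\Delta^q\phi(1)$. Starting from the empty complex and using Proposition \ref{prop:count}, we obtain a weighted Euler-Poincar\'e formula:
\begin{equation}\label{eq:EP}
\chi_\phi(K)=\sum_qA_q(K)=-\sum_{q,k}\beta_q^k(K)\,\Delta^{q+1}\phi(k).
\end{equation}

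We finish as in \cite[Proposition 3.1]{DG}. The function $t\mapsto\beta_q^k(K_t)$ is the sum of the indicators of the bars of $\Dgm_q^k$. The $L_1$ distance between the indicators of two bars, possibly empty, is at most twice the $\ell^\infty$ distance between the corresponding points. Summing over a matching bounds the distance between two such functions by $2W_1$. Now apply the triangle inequality to \eqref{eq:EP}.
\end{proof}

\begin{remark}
If $\phi$ is the indicator of $\{1\}$, then $|\Delta^{q+1}\phi|$ is that same indicator, and \eqref{eq:main} is exactly \eqref{eq:DG}. Cubical and other regular cell complexes are covered by first subdividing them.
\end{remark}

For a slowly varying weight the coefficients in \eqref{eq:main} are small enough to compensate for the number of simplices.

\begin{proposition}\label{prop:cell}
Let $X=(K,f)$ and $Y=(K,g)$ be $d$-Leray filtrations of a complex on $V$, and put $\delta_q=\sum_{\sigma\in K^q}|f(\sigma)-g(\sigma)|$. The right-hand side of \eqref{eq:main} is at most
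\[
2\sum_{q<d}\Big(\|\Delta^{q+1}\phi\|_{\ell^1}\,\delta_q+\|\Delta^{q+1}\phi\|_{\ell^\infty}\,\delta_{q+1}\Big).
\]
In particular, let $\phi(k)=\int_{(k-1)/N}^{k/N}\psi$, where $\psi\in C^d(\R)$ vanishes on $[2,\infty)$ and $|\psi^{(j)}|\le1$ for $j\le d$. Then both sides of \eqref{eq:main} are at most $9\,\|f-g\|_\infty$.
\end{proposition}

\begin{proof}
The terms with $q\ge d$ vanish by Proposition \ref{prop:vanish}. Fix $q<d$ and put $a_k=|\Delta^{q+1}\phi(k)|$. We use the interpolation argument of \cite{ST} for all $k$ at once.

Suppose first that $f$ and $g$ are both non-decreasing along one total order of $K$ in which faces come first. Add the simplices in this order. For each $k$, the resulting sequence of groups $H_q^k$ has a barcode whose endpoints are simplices or $\infty$. Evaluating $f$ or $g$ at the endpoints gives the two diagrams, together with a matching between them. By Proposition \ref{prop:add}, a $q$-simplex starts at most one bar for each $k$. A $(q+1)$-simplex ends exactly one bar among all these barcodes. Therefore
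\[
\sum_ka_k\,W_1\big(\Dgm_q^k(X),\Dgm_q^k(Y)\big)\le\Big(\sum_ka_k\Big)\delta_q+\Big(\max_ka_k\Big)\delta_{q+1}.
\]
This step does not use the Leray property. In general, cut the segment from $f$ to $g$ into finitely many pieces, each admitting a common order. The quantities $\delta_q$ add up along the segment, so the triangle inequality gives the same estimate.

For the particular weight we have $a_k\le N^{-q-2}$, and $a_k=0$ for $k>2N$. Also $\delta_q\le N^{q+1}\|f-g\|_\infty/(q+1)!$. The resulting constant is at most $2\sum_{q\ge0}\big(\tfrac{2}{(q+1)!}+\tfrac1{(q+2)!}\big)=6e-8<9$.
\end{proof}

\subsection{Euler Characteristic Profiles}

We now regard the depth, divided by $N$, as one more filtration parameter.

\begin{definition}
The \emph{depth profile} of a complex $K$ on $V$ is the function $P_K(m)=\chi_{\lceil mN\rceil}(K)$ on $(0,1]$. For $s\ge0$ and an integrable function $P$ we put
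\[
\|P\|_{-s}=\sup\Big\{\int_0^1\psi(m)P(m)\,dm\;:\;\|\psi\|_{C^s}\le1\Big\}.
\]
Here $\|\psi\|_{C^s}$ is the largest of the sup norms of $\psi,\dots,\psi^{(\lfloor s\rfloor)}$ on $[0,1]$ and, if $s$ is not an integer, the $(s-\lfloor s\rfloor)$-H\"older constant of $\psi^{(\lfloor s\rfloor)}$. For $s=0$ we obtain the $L_1$ norm.
\end{definition}

For a weight $\phi$, let $M_q(\phi)=\max_{1\le k\le N-q}|\Delta^q\phi(k)|$, with value $0$ if $q\ge N$. If $\phi(k)=\int_{(k-1)/N}^{k/N}\psi$ for $k\le N$, then
\begin{equation}\label{eq:weights}
\int_0^1\psi P_K=\chi_\phi(K),\qquad M_q(\phi)\le N^{-q-1}\|\psi^{(q)}\|_\infty .
\end{equation}
The inequality holds because $N^{q+1}\Delta^q\phi(k)$ is a weighted average of $\psi^{(q)}$.

\begin{theorem}\label{thm:profile}
Let $K$ and $L$ be $d$-Leray complexes on $V$. For every weight $\phi$,
\begin{equation}\label{eq:pointwise}
|\chi_\phi(K)-\chi_\phi(L)|\le\sum_{q=0}^dM_q(\phi)\,|K^q\triangle L^q|,
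\end{equation}
where $\triangle$ is the symmetric difference. Moreover,
\begin{equation}\label{eq:norms}
\|P_K-P_L\|_{-d}\le\sum_{q=0}^d\frac{|K^q\triangle L^q|}{N^{q+1}}\qquad\text{and}\qquad\|P_K\|_{-(d-1)}\le3 .
\end{equation}
\end{theorem}

\begin{proof}
For any complex on $V$, put $z_k=\dim Z_d^k$ and $h_k=z_{k-1}-z_k$. Adding a $d$-simplex of level $\lambda$ increases $h_{\lambda+1}$ by one and leaves the other $h_k$ unchanged. Simplices of other dimensions have no effect. So $h_k=0$ for $k>N-d$. Building $K$ and $L$ from $K\cap L$, we also get
\begin{equation}\label{eq:hdiff}
\sum_k|h_k(K)-h_k(L)|\le|K^d\triangle L^d|.
\end{equation}

By \eqref{eq:increments}, adding a $q$-simplex increases $A_0+\dots+A_{d-1}$ by $\Delta^q\phi(1)$ if $q<d$, by $\Delta^d\phi(\lambda+1)$ if $q=d$, and by zero if $q>d$. For a $d$-Leray complex this sum equals $\chi_\phi$, by \eqref{eq:EP} and Proposition \ref{prop:vanish}. Hence
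\begin{equation}\label{eq:h}
\chi_\phi(K)=\sum_{q<d}|K^q|\,\Delta^q\phi(1)+\sum_{k=1}^{N-d}h_k(K)\,\Delta^d\phi(k),
\end{equation}
and similarly for $L$. With \eqref{eq:hdiff} this proves \eqref{eq:pointwise}. The first part of \eqref{eq:norms} follows by \eqref{eq:weights}.

For the second part we show that $h_k$ is non-increasing. Let $U$ be the automorphism of the chain spaces that multiplies $\sigma$ by $\prod_{v\in\sigma}u_v$. Then $\partial_iU=U\partial_{i+1}$. For $k\ge1$, the spaces $Z_d^k$ and $U^{-1}Z_d^k$ therefore both lie in $U^{-1}Z_d^{k-1}$, and their intersection is $Z_d^{k+1}$. This gives $2z_k\le z_{k-1}+z_{k+1}$, that is, $h_{k+1}\le h_k$. The last sum in \eqref{eq:h} equals
\[
\sum_{k=1}^{N-d}(h_k-h_{k+1})\big(\Delta^{d-1}\phi(k+1)-\Delta^{d-1}\phi(1)\big),
\]
so its absolute value is at most $2h_1M_{d-1}(\phi)$. Finally $h_1=\dim\partial_1C_d\le|K^{d-1}|$ and $|K^q|\le N^{q+1}/(q+1)!$. By \eqref{eq:weights},
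\[
\|P_K\|_{-(d-1)}\le\sum_{q<d}\frac1{(q+1)!}+\frac2{d!}\le3.\qedhere
\]
\end{proof}

\begin{remark}
For a single complex, \eqref{eq:h} and the monotonicity of $h_k$ are a form of the relations between face numbers studied in \cite{Kalai}. Stability comes from the comparison \eqref{eq:hdiff} between two complexes. For the ordinary Euler characteristic, \eqref{eq:pointwise} counts the changed simplices of the $d$-skeleton. The theorem shows that the same count controls all depths together.
\end{remark}

\begin{proposition}\label{prop:multi}
Let $(K_v)$ and $(L_v)$, $v\in\R^n$, be $d$-Leray filtrations on $V$, possibly multicritical. Suppose that $K_v\subseteq L_{v+\epsilon\one}$ and $L_v\subseteq K_{v+\epsilon\one}$ for all $v$, where $\one=(1,\dots,1)$. Then
\[
\int_{[0,T]^n}\|P_{K_v}-P_{L_v}\|_{-d}\,dv\le(e-1)\,n\,T^{n-1}\epsilon .
\]
\end{proposition}

\begin{proof}
On a line $t\mapsto v+t\one$, a given simplex belongs to exactly one of the two filtrations on an interval of length at most $\epsilon$. The cube is swept out, with Jacobian one, by such lines starting from its $n$ lower facets. So each simplex lies in $K_v\triangle L_v$ on a subset of the cube of volume at most $nT^{n-1}\epsilon$. Integrate \eqref{eq:norms} and use $\sum_q\binom N{q+1}N^{-q-1}\le e-1$.
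\end{proof}

\section{Point clouds and images}

\subsection{\v{C}ech complexes}

Fix any norm on $\R^d$. A \emph{point cloud} is a list $X=(x_1,\dots,x_N)$, with repetitions allowed. Let $\rho_X(\sigma)$ be the smallest radius of a ball containing $\{x_i:i\in\sigma\}$. The \v{C}ech complex $\Cech_r(X)=\{\rho_X\le r\}$ is a nerve of balls, so it is $d$-Leray. We write $P_X(r)$ for its depth profile. As a function of $r$ and $m$, this is the ECP of the multicover bifiltration. For $0<T\le\infty$ put
\[
E_\psi(X,r)=\int_0^1\psi\,P_X(r)\,dm,\qquad D_s^T(X,Y)=\int_0^T\|P_X(r)-P_Y(r)\|_{-s}\,dr .
\]
Let $\OT^T(X,Y)$ be the optimal transport cost between the empirical probability measures of $X$ and $Y$, for the cost $\min(T,\|x-y\|)$. We omit $T$ when it is infinite. Then $\OT$ is the $1$-Wasserstein distance and $D_0$ is the $L_1$ distance between profiles.

We need to know how repeated points affect the profile. Let $\Psi$ be a primitive of $\psi$ and let $\tau_a\Psi=\Psi(\cdot+a)$. By Proposition \ref{prop:count},
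\begin{equation}\label{eq:shift}
E_\psi(X,r)=\sum_{\sigma\in\Cech_r(X)}(\tau_{1/N}-1)^{|\sigma|}\Psi(0).
\end{equation}
Suppose that $Y$ consists of $c_i\ge0$ copies of each $x_i$, and let $M=\sum c_i$. In \eqref{eq:shift} for $Y$, the simplices that project onto $\sigma$ contribute $\prod_{i\in\sigma}(\tau_{c_i/M}-1)\Psi(0)$, by the binomial theorem. Thus
\begin{equation}\label{eq:copies}
E_\psi(Y,r)=\sum_{\sigma\in\Cech_r(X)}\ \sum_{A\subseteq\sigma}(-1)^{|\sigma\setminus A|}\,\Psi\Big(\frac1M\sum_{i\in A}c_i\Big).
\end{equation}
In particular, repeating all points equally often does not change the profile.

\begin{theorem}\label{thm:cech}
For point clouds $X,Y$ in $\R^d$ of arbitrary sizes, and for $0<T\le\infty$,
\[
D_d^T(X,Y)\le(e-1)\,\OT^T(X,Y).
\]
In particular, $\|E_\psi(X)-E_\psi(Y)\|_1\le(e-1)\,\|\psi\|_{C^d}\,\OT(X,Y)$.
\end{theorem}

\begin{proof}
After repeating points we may assume that both clouds have size $N$. By Birkhoff's theorem we may number them so that $\OT^T(X,Y)=\frac1N\sum_i\gamma_i$, where $\gamma_i=\min(T,\|x_i-y_i\|)$. We have $|\rho_X(\sigma)-\rho_Y(\sigma)|\le\max_{i\in\sigma}\|x_i-y_i\|$. So $\sigma$ belongs to exactly one of the complexes on a part of $[0,T]$ of length at most $\sum_{i\in\sigma}\gamma_i$. Each index lies in $\binom{N-1}q$ simplices of dimension $q$, whence
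\begin{equation}\label{eq:symdiff}
\int_0^T|\Cech_r(X)^q\triangle\Cech_r(Y)^q|\,dr\le\frac{N^{q+1}}{q!}\,\OT^T(X,Y).
\end{equation}
For $q=0$ the integral is zero. Now integrate \eqref{eq:norms}.
\end{proof}

For example, replacing a fraction $\eta$ of the points by arbitrary outliers changes the profile by at most $(e-1)T\eta$ in $D_d^T$.

A random subsample of size $M$ can be at Wasserstein distance of order $M^{-1/d}$ from the cloud. For $d\ge3$ the weighted curves converge faster than that.

\begin{proposition}\label{prop:sample}
Let $Y$ consist of $M$ independent uniform draws from a point cloud $X$ in $\R^d$. For every $r\ge0$,
\[
\E\,|E_\psi(Y,r)-E_\psi(X,r)|\le C_d\,\|\psi\|_{C^d}\,M^{-1/2},
\]
where $C_d$ depends only on $d$.
\end{proposition}

\begin{proof}
Assume $\|\psi\|_{C^d}\le1$. By the second part of \eqref{eq:norms} we may assume $M\ge d$. By the first part, changing one draw changes $E_\psi(Y,r)$ by at most $(e-1)/M$. The Efron-Stein inequality bounds the variance by $(e-1)^2/(2M)$.

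In \eqref{eq:copies}, the sum $\sum_{i\in A}c_i$ is binomial with parameters $M$ and $|A|/N$. Hence $\E\,E_\psi(Y,r)=E_{b'}(X,r)$, where $b$ is the Bernstein polynomial of $\Psi$ of degree $M$. For $1\le j\le d$,
\[
b^{(j)}(m)=\frac{M!}{(M-j)!}\;\E\big[(\tau_{1/M}-1)^j\Psi(\xi/M)\big],\qquad\xi\sim\mathrm{Bin}(M-j,m).
\]
Here $M^j(\tau_{1/M}-1)^j\Psi(a)$ is a weighted average of the $1$-Lipschitz function $\Psi^{(j)}$ over $[a,a+j/M]$. Also $\E|\xi/M-m|\le j/M+M^{-1/2}$ and $M!/(M-j)!=M^j(1+O_d(1/M))$. So $\|b'-\psi\|_{C^{d-1}}=O_d(M^{-1/2})$. By \eqref{eq:norms}, the bias is at most three times this norm.
\end{proof}

\subsection{Vietoris-Rips complexes}

Give a Vietoris-Rips simplex half its diameter as filtration value. For the $\ell^\infty$ norm on $\R^d$ this is the \v{C}ech filtration, so both results above apply.

In an arbitrary metric space, \eqref{eq:shift}, \eqref{eq:copies} and \eqref{eq:symdiff} remain valid for Vietoris-Rips filtrations. They give
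\[
\|E_\psi(X)-E_\psi(Y)\|_1\le\OT(X,Y)\sum_{q\ge1}\frac{\|\psi^{(q)}\|_\infty}{q!},
\]
which is finite for polynomial and Gaussian weights, for example.

\begin{remark}
No finite number of derivatives suffices for Vietoris-Rips filtrations, even in the Euclidean plane. Let $X$ be the regular $N$-gon inscribed in the unit circle, with $N$ even, and let $Y=\cos(\pi/N)X$. For $\cos(\pi/N)\le r<1$, the complex of $Y$ is a full simplex, while that of $X$ consists of the sets with no antipodal pair. For $\psi(m)=N^{-s}\sin(\pi Nm)$, the norm $\|\psi\|_{C^s}$ is bounded independently of $N$, and
\begin{equation}\label{eq:osc}
\Delta^q\phi(k)=\tfrac2\pi\,(-1)^{k-1}(-2)^qN^{-1-s}\qquad(k+q\le N).
\end{equation}
The face polynomials of the two complexes, counting the empty face, are $(1+z)^N$ and $(1+2z)^{N/2}$. Evaluating at $z=-2$ and using Proposition \ref{prop:count}, the curves differ by at least $(3^{N/2}-1)N^{-1-s}/\pi$ on an interval of length of order $N^{-2}$. So their $L_1$ distance tends to infinity while $\OT(X,Y)\to0$. In particular, the Leray hypothesis cannot be dropped.
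\end{remark}

\subsection{Images}

Let $f,g:V\to[0,T]^n$ be $d$-dimensional images with $N$ voxels and $n$ channels. Attach a convex window in $\R^d$ to each voxel. Let $K_v$ and $L_v$ be the nerves of the windows of the voxels in $\{f\le v\}$ and in $\{g\le v\}$. If the windows are the closed voxels, depth one gives the cubical ECP of \cite{DG}. With larger windows, the depth acts as a rank filter.

Both nerves are induced subcomplexes of one $d$-Leray complex. If their vertex sets differ in $j$ elements, then $|K_v^q\triangle L_v^q|\le jN^q/q!$. Integrating \eqref{eq:norms} gives
\[
\int_{[0,T]^n}\|P_{K_v}-P_{L_v}\|_{-d}\,dv\le e\,T^{n-1}\cdot\frac1N\sum_{p\in V}\|f(p)-g(p)\|_1 .
\]
This bound involves only the mean error per voxel, for any resolution and any windows.

\section{Optimality}

We return to \v{C}ech filtrations, with the Euclidean norm, and determine what happens for less smooth weights. The constants $c,C>0$, and those implied by $\asymp$, depend only on $d$ and $s$.

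\begin{theorem}\label{thm:sharp}
Let $0\le s\le d$, and let $X,Y$ range over point clouds in the unit ball of $\R^d$.
\begin{enumerate}
\item For $N\ge d+1$, the smallest $\Lambda$ such that $D_s(X,Y)\le\Lambda\,\OT(X,Y)$ for all clouds of size $N$ satisfies $\Lambda\asymp N^{d-s}$.
\item For $0<\epsilon\le1$ and clouds of unrestricted size,
\[
\sup\{D_s(X,Y):\OT(X,Y)\le\epsilon\}\asymp\epsilon^{\,s-d+1}\qquad\text{if }s\ge d-1,
\]
and the supremum is infinite if $s<d-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Upper bound in (1).} If $\|\psi\|_{C^s}\le1$, then $M_q(\phi)\le CN^{-1-\min(q,s)}$ for $q\le d$. For $q\le s$ this is \eqref{eq:weights}. The next difference gains the H\"older exponent, and each further difference at most doubles the bound. Combine this with \eqref{eq:pointwise} and \eqref{eq:symdiff}.

\smallskip
\underline{Lower bound in (1).} Place at least $\lfloor N/(d+1)\rfloor$ of the $N$ points near each vertex of a regular $d$-simplex inscribed in the sphere of radius $1/2$ about the origin. Call $\sigma$ \emph{transversal} if it has one point from each cluster. Make the clusters so small that each transversal simplex contains its circumcenter and has circumradius at least $1/4$. Its circumball is then its smallest enclosing ball.

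Choose the points so that all subsets of $2$ to $d+1$ points are affinely independent and have pairwise different circumradii. This is a generic condition, since a squared circumradius is a rational function that depends on each of its points. The smallest enclosing ball of any set of at least two of the points is the smallest circumball of one of these subsets, contained in that set.

Let $\sigma$ be transversal and let $I$ be the set of the other points in its circumball. It follows that the simplices with value $\rho_X(\sigma)$ are exactly the sets $\sigma\cup J$ with $J\subseteq I$; compare \cite{BE}. So at this radius $E_\psi(X,\cdot)$ jumps by
\[
\sum_{J\subseteq I}\Delta^{d+|J|}\phi(1)=\Delta^d\phi(1+|I|).
\]
For the weight in \eqref{eq:osc}, the jump has absolute value at least $cN^{-1-s}$.

Let $Y=(1+\eta)X$. Take $\eta>0$ so small that $Y$ lies in the unit ball and the intervals $[\rho,(1+\eta)\rho)$ are disjoint for distinct filtration values $\rho$ of $X$. On each such interval, $E_\psi(X)-E_\psi(Y)$ equals the jump at $\rho$. There are at least $cN^{d+1}$ transversal simplices. Hence $D_s(X,Y)\ge cN^{d-s}\eta$, while $\OT(X,Y)\le\eta$.

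\smallskip
\underline{Upper bound in (2).} Write $s=d-1+\alpha$ with $0\le\alpha\le1$, and let $\|\psi\|_{C^s}\le1$. Extending $\psi$ to the line and mollifying at scale $\epsilon$ gives $\psi=\psi_1+\psi_2$ with
\[
\|\psi_1\|_{C^d}\le C\epsilon^{\alpha-1},\qquad\|\psi_2\|_{C^{d-1}}\le C\epsilon^\alpha .
\]
Thus $D_s\le C\epsilon^{\alpha-1}D_d+C\epsilon^\alpha D_{d-1}$. Theorem \ref{thm:cech} gives $D_d\le(e-1)\epsilon$. Both profiles equal $1$ for $r\ge1$, so \eqref{eq:norms} gives $D_{d-1}\le6$.

\smallskip
\underline{Lower bound in (2).} In Appendix \ref{apdx:lower} we construct, for every large $\Omega$, clouds with $\OT(X,Y)\le1/\Omega$ and $D_s(X,Y)\ge c\,\Omega^{d-1-s}$. If $s<d-1$, let $\Omega\to\infty$. If $s\ge d-1$, take $\Omega=1/\epsilon$ for small $\epsilon$. The remaining values of $\epsilon$ follow by monotonicity.
\end{proof}

\begin{remark}
One could instead apply \eqref{eq:DG} at each depth and average the results, or apply the bound of \cite{HL} to the bifiltration. Both resulting quantities dominate $D_0$, up to a truncation constant. By part (1) they can be as large as $cN^d\,\OT(X,Y)$. For a fixed smooth weight, Theorem \ref{thm:cech} therefore improves on them by a factor of order $N^d$.
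\end{remark}

\begin{remark}\label{rmk:betti}
The alternating signs are essential. Let $d\ge2$. By part (2) with $s=0$, the quantity $\int_0^1\|P_X(r)\|_{L_1}\,dr$ is unbounded over clouds in the unit ball. So is the corresponding integral of the total Betti number, which is at least as large. These clouds form a totally bounded set for $\OT$, on which every uniformly continuous function is bounded. Hence the total Betti curve, averaged over depth with the constant weight, is not uniformly continuous in $L_1$.
\end{remark}

\section{Conclusions}

The stability theorem for Euler Characteristic Curves extends to all depths, with the finite differences of the weight as coefficients. For nerves of convex sets in $\R^d$ and smooth weights, the extension removes the dependence on the number of cells. The resulting summaries are robust to outliers and can be estimated from subsamples whose size does not depend on the size of the data. For Euclidean \v{C}ech filtrations, uniform Lipschitz stability holds exactly from $d$ derivatives on, and uniform continuity holds exactly above $d-1$. For Euclidean Vietoris-Rips filtrations no finite number of derivatives is enough, although polynomial and Gaussian weights still give uniform bounds.

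\appendix

\section{Vanishing for Leray complexes}\label{apdx:vanish}

We prove Proposition \ref{prop:vanish}. In this appendix complexes contain the empty face. We write $\tilde C(K)$ for the augmented chains, with $\partial_i[v]=u_v^{\,i-1}[\emptyset]$. This does not affect $H_q^k$ for $q\ge1$. The full simplex on $\sigma$ is denoted by $\bar\sigma$.

\subsection{A resolution by simplices}
All links in $K$ are $d$-Leray. For the link of a vertex $v$, with $v\notin W$ and $q\ge d$, this follows from the exact Mayer-Vietoris sequence of induced subcomplexes
\[
H_{q+1}(K[W\cup v])\to H_q(\mathrm{lk}(v)[W])\to H_q(K[W]).
\]
The general case follows by iteration.

Let $J\subseteq\F[x_v:v\in V]$ be the ideal generated by the monomials $\prod_{v\notin\sigma}x_v$ with $\sigma\in K$. We use the dual form of Hochster's formula \cite[Corollary 1.40]{MiSt}. It states that the $i$-th module of the minimal multigraded free resolution of $J$ has $\dim\tilde H_{i-1}(\mathrm{lk}\,\sigma)$ generators in the squarefree degree $V\setminus\sigma$, for each $\sigma\in K$, and no others. So the resolution has length at most $d$.

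Replace each generator of degree $V\setminus\sigma$ by a copy of $\tilde C(\bar\sigma)$. A nonzero matrix entry from degree $V\setminus\sigma$ to degree $V\setminus\sigma'$ is a scalar times a monomial, and it forces $\sigma\subseteq\sigma'$. Replace it by that scalar times the inclusion $\tilde C(\bar\sigma)\to\tilde C(\bar\sigma')$. Treat the map onto $J$ in the same way, using the inclusions into $\tilde C(K)$. We obtain a sequence
\begin{equation}\label{eq:res}
0\to G_d\to\dots\to G_0\to\tilde C(K)\to0
\end{equation}
whose maps commute with every $\partial_i$. As a sequence of vector spaces it splits according to the basis simplex $[\pi]$, $\pi\subseteq V$. The summand of $\pi$ involves the generators with $\pi\subseteq\sigma$, and it is the part of degree $V\setminus\pi$ of the resolution of $J$. Hence \eqref{eq:res} is exact.

\subsection{The Cartan complex}
Fix $k$ and let $S=\F[y_1,\dots,y_k]$, with homogeneous parts $S_p$. Let $G$ be a graded vector space with anticommuting, square-zero operators $\partial_1,\dots,\partial_k$ of degree $-1$. Then $D=\sum_i\partial_i\otimes y_i$ is a differential on $G\otimes S$, mapping $G_{(q)}\otimes S_p$ to $G_{(q-1)}\otimes S_{p+1}$, where $G_{(q)}$ is the part of degree $q$. This is a form of the Cartan complex used in \cite{MS,KK}. Let $R_{q,p}(G)$ be its homology at $G_{(q)}\otimes S_p$. We claim that
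\begin{equation}\label{eq:koszul}
R_{q,p}(\tilde C(\bar\sigma))=0\qquad\text{for }q\ge0,\ p\ge1 .
\end{equation}
Indeed, $\tilde C(\bar\sigma)\otimes S$ is the Koszul complex of the linear forms $\sum_iu_v^{\,i-1}y_i$, $v\in\sigma$, with homological degree $q+1$. By the Vandermonde determinant these forms have rank $\min(|\sigma|,k)$. If $|\sigma|\le k$, they form a regular sequence, so there is no homology for $q\ge0$. If $|\sigma|>k$, a change of basis turns them into $y_1,\dots,y_k,0,\dots,0$. The homology is then $\bigwedge\F^{|\sigma|-k}\otimes S/(y_1,\dots,y_k)$, which lies in $p=0$. This proves \eqref{eq:koszul}.

Put $B_0=\tilde C(K)$ and $B_{i+1}=\ker(G_i\to B_i)$, so that $B_d\cong G_d$. Let $q\ge d$. The long exact sequences of $0\to B_{i+1}\to G_i\to B_i\to0$ and \eqref{eq:koszul} give injections
\[
R_{q,1}(B_0)\hookrightarrow R_{q-1,2}(B_1)\hookrightarrow\dots\hookrightarrow R_{q-d,d+1}(G_d)=0 .
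\]
Now let $z\in Z_q^k(K)$. Then $D(z\otimes y_k)=0$, so $z\otimes y_k=\sum_i\partial_ic\otimes y_i$ for some $c\in C_{q+1}(K)$. Comparing coefficients shows that $c\in Z_{q+1}^{k-1}(K)$ and $\partial_kc=z$. Thus $H_q^k(K)=0$. \qed

\section{A lower bound for large point clouds}\label{apdx:lower}

We construct the clouds needed for Theorem \ref{thm:sharp}(2). They are a nearly uniform cloud and a slight dilation of it, and an oscillating weight separates them.

\subsection{The limiting curve}
Let $Q$ be the ball of radius $1/2$ about the origin and let $\mu$ be the uniform probability measure on it. Choose clouds $X_N\subset Q$ of size $N$ whose empirical measures converge weakly to $\mu$. For $\omega\ge1$, let $\Psi(m)=e^{i\omega m}$ and $\psi=\Psi'$. By \eqref{eq:shift},
\[
E_\psi(X_N,r)=\sum_{j\ge1}(e^{i\omega/N}-1)^j\,|\Cech_r(X_N)^{j-1}| .
\]
The $j$-th term is bounded by $\omega^j/j!$. Let $B_j$ be the smallest enclosing ball of $j$ independent points with law $\mu$, and let $\rho_j$ be its radius. The radius is a continuous function of the points. So, for all but countably many $r$,
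\begin{equation}\label{eq:limit}
E_\psi(X_N,r)\longrightarrow F(r):=\sum_{j\ge1}\frac{(i\omega)^j}{j!}\,\mathbb P(\rho_j\le r).
\end{equation}

We group tuples by their enclosing ball, as in the Morse theory of \v{C}ech complexes \cite{BA,BE}. Call a tuple \emph{critical} if all its points lie on the boundary of its smallest enclosing ball. Every tuple has exactly one critical subtuple whose ball contains the remaining points in its interior. This subtuple consists of the points on the boundary of the enclosing ball of the whole tuple, and the two balls coincide. Almost surely no $d+2$ of the random points lie on a sphere. Let $I_l$ be the indicator that the first $l$ points are critical. For $g\in C^1_c(0,\infty)$, extended by $g(0)=0$, it follows that
\[
\E\,g(\rho_j)=\sum_{l=2}^{\min(j,d+1)}\binom jl\,\E\big[I_l\,g(\rho_l)\,\mu(B_l)^{j-l}\big].
\]
Summing over $j$ gives
\begin{equation}\label{eq:crit}
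-\int g'F\,dr=\sum_{j\ge1}\frac{(i\omega)^j}{j!}\,\E\,g(\rho_j)=\sum_{l=2}^{d+1}\frac{(i\omega)^l}{l!}\,\E\big[I_l\,g(\rho_l)\,e^{i\omega\mu(B_l)}\big].
\end{equation}

\subsection{The effect of a dilation}
Let $\kappa=(1+1/\omega)^{1/d}$. The clouds $\kappa X_N$ lie in the unit ball and satisfy $\OT(X_N,\kappa X_N)\le1/\omega$. Their limiting curve is $F_\kappa(r)=F(r/\kappa)$. It satisfies \eqref{eq:crit} with $g(\kappa\rho)$ in place of $g(\rho)$ inside the expectations.

Fix a nonzero function $a\ge0$ in $C^1_c(0,1/2)$, and take $g(r)=a(r)e^{-i\omega(2r)^d}$. Then $\|g'\|_\infty\le C\omega$ and, uniformly in $\rho$,
\[
g(\kappa\rho)-g(\rho)=a(\rho)\big(e^{-i(2\rho)^d}-1\big)e^{-i\omega(2\rho)^d}+O(1/\omega).
\]
Write $I,\rho,B$ for $I_{d+1},\rho_{d+1},B_{d+1}$. Subtracting the two forms of \eqref{eq:crit} yields
\begin{gather*}
-\int g'(F_\kappa-F)\,dr=\frac{(i\omega)^{d+1}}{(d+1)!}\,A(\omega)+O(\omega^d),\\
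A(\omega)=\E\Big[I\,a(\rho)\big(e^{-i(2\rho)^d}-1\big)\,e^{i\omega(\mu(B)-(2\rho)^d)}\Big].
\end{gather*}
We have $\mu(B)=(2\rho)^d$ exactly when $B\subseteq Q$. By dominated convergence, the mean of $A$ over $[\Omega,2\Omega]$ tends, as $\Omega\to\infty$, to
\[
\E\Big[I\,\one_{B\subseteq Q}\;a(\rho)\big(e^{-i(2\rho)^d}-1\big)\Big].
\]
The integrand has nonpositive real part. Its real part is negative on an open set of tuples, namely those near a regular simplex centered at the origin with circumradius in $\{a>0\}$. So the limit is nonzero. For every large $\Omega$ there is therefore $\omega\in[\Omega,2\Omega]$ with $|A(\omega)|\ge c$. For this $\omega$, dividing by $\|g'\|_\infty$ gives $\|F_\kappa-F\|_1\ge c\,\omega^d$.

By \eqref{eq:limit} and Fatou's lemma, $\|E_\psi(\kappa X_N)-E_\psi(X_N)\|_1\ge c\,\omega^d$ for large $N$, with a smaller $c$. The real and imaginary parts of $\psi$ have $C^s$ norm at most $C\omega^{1+s}$. Hence $D_s(X_N,\kappa X_N)\ge c\,\Omega^{d-1-s}$, while $\OT(X_N,\kappa X_N)\le1/\Omega$. \qed

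\end{document}
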